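# A Sharp Limit on Size-Independent Maslov Quantization in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maslov quantization lets a sum-aggregated Graph Neural Network (GNN) imitate the minimum in a dynamic program, provided that the quantization constant is tuned to the size of the graph. We determine the best precision that a single network can attain on graphs of all sizes. The network has $L$ layers and $d$-dimensional messages that depend only on the sender's state. Its encoder, message and update maps are arbitrary continuous functions, and it has no node identifiers or global readout. For the neighborhood minimum of real features in $[0,1]$, we prove that the optimal worst-case error is $\Theta(1/(dL^2))$, with upper and lower bounds that differ by one message channel. Hence no continuous activation function lets such a network of fixed depth and width replace min by sum to arbitrary precision. The quadratic gain from depth is attained by nodes that compute their own quantization scales.

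## 1 Introduction

Many dynamic programming algorithms on graphs repeatedly take a minimum over neighbors. Up to an added constant, an iteration of Bellman–Ford with unit weights is

$$x_v\leftarrow\min_{u\in N(v)}x_u. \tag{1}$$

A GNN with min aggregation performs (1) exactly on every graph. This is the standard example of *algorithmic alignment* [14], and recent guarantees that a learned Bellman–Ford extrapolates to larger graphs are proved for min aggregation [8, 12].

Bacciu, Landolfi and Numeroso [1] showed that the operations need not be aligned. Between a Maslov encoder and decoder, a sum-aggregated Graph Isomorphism Network [GIN, 13] approximates reachability and shortest paths to any precision. Their parameters depend on the graph, however, while an algorithm is one procedure for all inputs. This leaves a basic question: how well can *one* sum-aggregated network perform (1) on *all* graphs, if it may spend its layers choosing its own quantization?

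The closest answer is due to Rosenbluth, Tönshoff and Grohe [9]. They show that ReLU networks with sum aggregation cannot approximate max uniformly on unbounded features, and that size $O(1/\varepsilon)$ gives error $\varepsilon$ on bounded features. Their negative result depends on piecewise linearity, since the stars they use are solved by one division. It therefore says nothing about networks containing exponentials and logarithms. Other bounds for continuous maps concern a single aggregation of a bounded number of inputs [3, 11], where quantization already approximates the minimum with one channel.

We answer the question for all continuous maps. Let $E(L,d)$ be the optimal worst-case error for (1), over all graphs and all features in $[0,1]$, of the networks with $L$ layers and $d$ message channels defined in Section 2.

**Theorem 1.** *For all $L,d\ge1$,*

$$\frac{1}{2d\lceil L^2/2\rceil+2}\ \le\ E(L,d)\ \le\ \frac{1}{2(d-1)\lceil L^2/2\rceil+2}.$$

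*The lower bound holds already on trees, and also if $N(v)$ is replaced by $N(v)\cup\{v\}$. Moreover, $E(L,d)=\Theta(1/(dL^2))$ for all $L,d$, including $d=1$.*

Thus a misaligned aggregator has a cost that no continuous activation removes, and the theorem determines that cost up to one channel. The square is a real gain: a ReLU processor between an encoder and a decoder, as in [1], has optimal error $1/(2dL+2)$ (Proposition 5).

The lower bound has two steps. We first build trees in which a sender always receives the same sums, whatever its neighbors learn. This step uses Shapley–Folkman rounding [10] and a quantitative form of the fact that sums of connected sets have interior [2]. We then let the degrees grow at incomparable rates along a line and count the orders of magnitude on which nodes can agree locally. The second step adapts the order-invariance idea of Naor and Stockmeyer [7].

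## 2 Background on sum aggregation

**Networks.** Graphs are finite, simple and undirected, and each node has a feature $x_v\in[0,1]$. A *sum-GNN* with $L$ layers and $d$ channels computes, in exact real arithmetic,

$$\mathbf h_v^0=\mathrm{ENC}(x_v),\qquad z_v^l=\sum_{u\in N(v)}\mathrm{MSG}_l(\mathbf h_u^{l-1})\in\mathbb R^d,\qquad \mathbf h_v^l=\mathrm{UPD}_l(\mathbf h_v^{l-1},z_v^l),$$

and outputs $\mathrm{DEC}(\mathbf h_v^L)$. States may have any finite dimension. The maps ENC, $\mathrm{MSG}_l$ and $\mathrm{UPD}_l$ are continuous, and DEC is arbitrary. A GIN of width $d$ is a special case.

The *error* of a network is the supremum of $|\mathrm{DEC}(\mathbf h_v^L)-\min_{u\in N(v)}x_u|$ over all graphs, features and non-isolated nodes. Its infimum over networks is $E(L,d)$. Replacing $x$ by $1-x$ in the input and output exchanges min and max, and **Propositions 2–5 are proved for max**.

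**Maslov quantization.** The quantization and dequantization maps [6] are $x\mapsto e^{-x/\hbar}$ and $z\mapsto-\hbar\ln z$. They satisfy

$$0\le\min_{u\in N(v)}x_u+\hbar\ln\sum_{u\in N(v)}e^{-x_u/\hbar}\le\hbar\ln\deg v.$$

One channel therefore gives any precision if a degree bound is known. Such a bound is also available through a global readout, or if messages may depend on the receiver's state, the variant studied in [4]. In our model a node must send one message to receivers that need different values of $\hbar$.

**Inboxes and outboxes.** Put $D=Ld$. A vector in $\mathbb R^D$ consists of $L$ blocks of length $d$, and $P_l$ keeps the first $l$ blocks. The *inbox* of $v$ is $z_v=(z_v^1,\dots,z_v^L)$. The output at $v$ is a function of $(x_v,z_v)$.

Running the updates from a feature $x$ and an arbitrary inbox $z$ produces $L$ messages, which form the *outbox* $\Phi(x,z)\in\mathbb R^D$. The map $\Phi$ is continuous in $x$. It is also *causal*: block $l$ depends only on $x$ and $P_{l-1}z$. Hence, on any locally finite graph, the inboxes are the unique solution of

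$$z_v=\sum_{u\in N(v)}\Phi(x_u,z_u). \tag{2}$$

**Deep points.** Let $K\subset\mathbb R^D$ be compact and convex, and let $0<w\le1$. A point $c$ is *$w$-deep* in $K$ if $c\in wa+(1-w)K$ for every $a\in K$. Such a point is $w'$-deep for all $w'\le w$, remains $w$-deep under projection, and satisfies $c+w(K-K)\subset K$.

Let $\pi_k$ keep the first $k$ coordinates, and let $c$ be $w$-deep in $\pi_kK$. The points of $\pi_{k+1}K$ above $c$ form a segment, whose midpoint is $w/2$-deep in $\pi_{k+1}K$. Indeed, for each $a\in\pi_{k+1}K$ the segment contains a point $wa+(1-w)b$ with $b\in\pi_{k+1}K$, and the midpoint is the average of this point and its mirror image. Taking $D$ such *midpoint steps* from $k=0$ gives a $2^{-D}$-deep point $\operatorname{mid}K$.

For compact convex sets $K^-\subset K$, define $c(K^-,K,w)$ as follows. Take the largest $k\ge0$ such that $\pi_k\operatorname{mid}K^-$ is $w$-deep in $\pi_kK$, and extend that point by midpoint steps in $K$. Then:

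- **(C1)** $c(K^-,K,w)$ is $2^{-D}w$-deep in $K$.
- **(C2)** It equals $\operatorname{mid}K^-$ if the latter is $w$-deep in $K$.
- **(C3)** For every $k$, its first $k$ coordinates depend only on $\pi_kK^-$, $\pi_kK$ and $w$.

A *spanner* of a compact set $F$ is a basis of its span, chosen from $F$, of maximal volume. By Cramer's rule, every point of $F$ has coordinates in $[-1,1]$ in this basis.

**Proposition 1.** *Let $A\subset\mathbb R^D$ be compact and path-connected, let $c$ be $w$-deep in $K=\operatorname{conv}A$, and let $M\ge5D^2/w$ be an integer. For every $a\in A$, the vector $Mc$ is a sum of $M$ points of $A$, one of which is $a$.*

*Proof.* Write $k*A$ for the set of sums of $k$ points of $A$, and put $B=K-K=\operatorname{conv}(A-A)$. Let $b_i=a_i'-a_i$, for $1\le i\le r$, be a spanner of $A-A$.

Move $4D$ summands, one after another, along a path in $A$ from $a_i$ to $a_i'$. This gives a continuous curve $g_i:[-2D,2D]\to(4D)*A$ with $g_i(\tau)\in2D(a_i+a_i')+\tau b_i+B$. Therefore

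$$\sum_i g_i(\tau_i)=b_0+\sum_i\tau_ib_i+\eta(\tau),$$

where $b_0\in4DrK$ is fixed and $\eta$ is continuous with values in $DB$. For $y\in DB$, the map sending $\tau$ to the coordinates of $y-\eta(\tau)$ takes $[-2D,2D]^r$ into itself. At a Brouwer fixed point, the displayed sum equals $b_0+y$. Thus $(4Dr)*A\supset b_0+DB$.

By Carathéodory's theorem, for an integer $M'\ge0$, each point of $M'K$ is a nonnegative combination of $D+1$ points of $A$ with total weight $M'$. The fractional parts of the weights add up to an integer that is at most $D$. Moving this weight onto one point shows that $M'K\subset M'*A+DB$.

With $k=4Dr+1\le5D^2$, the two inclusions give $(M-1)*A\supset b_0+(M-k)K$. Finally, $a+b_0\in kK$ and $c$ is $(k/M)$-deep, so $Mc-a-b_0\in(M-k)K$. □

## 3 Approximation on graphs of every size

Put $\kappa_l=\lfloor(l-1)/2\rfloor$, so that $\sum_{l=1}^L(2\kappa_l+1)=\lceil L^2/2\rceil$. The construction and the lower bound both assign a channel in layer $l$ the value of $2\kappa_l+1$ threshold tests.

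**Local quantization.** We replace the powers of $e^{1/\hbar}$ by scales that vary from node to node. Each additional pair of layers supplies one larger scale and one smaller scale.

**Proposition 2.** *Let $T=(d-1)\lceil L^2/2\rceil$. For every $\delta>0$, some sum-GNN with $L$ layers and $d$ channels has error at most $1/(2T+2)+\delta$.*

*Proof.* Assume $\delta<1/(T+1)$. Use one channel to compute $\gamma_l$ in layer $l$, where

$$\gamma_0=1,\qquad\gamma_1(v)=2\deg v,\qquad\gamma_l(v)=2\sum_{u\in N(v)}\deg(u)\,\gamma_{l-1}(u)\quad(l\ge2).$$

Set $\gamma_{-l}=1/\gamma_l$. For every edge $uv$,

$$\gamma_{i-1}(v)\le\gamma_i(u)\quad(i\in\mathbb Z),\qquad\sum_{u'\in N(v)}\gamma_i(u')\le\tfrac12\gamma_{i+1}(v)\quad(i\text{ even}). \tag{3}$$

The first inequality is immediate, as is the second for $i\ge0$. For $i=-l\le-2$, use $\gamma_l(u')\ge2\deg(v)\gamma_{l-1}(v)$. Applying the first inequality twice gives $\gamma_{i-2}(u)\le\gamma_i(u)$.

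Distribute the thresholds $j/(T+1)$, $1\le j\le T$, among the other channels, giving $2\kappa_l+1$ to each channel of layer $l$. Within such a channel, list them increasingly as $\theta_i$, indexed by the even $i$ with $|i|\le l-1$. Let clip denote truncation to $[0,1]$. Node $u$ sends

$$\max_i\ \gamma_i(u)\operatorname{clip}\big((x_u-\theta_i)/\delta\big),$$

using only scales computed before layer $l$.

Let $z$ be the sum received by $v$, and let $x^*=\max_{u\in N(v)}x_u$. If $x^*\ge\theta_i+\delta$, then $z\ge\gamma_{i-1}(v)$ by (3). If $x^*\le\theta_i$, each neighbor $u$ sends at most $\gamma_{i-2}(u)$, so $z\le\gamma_{i-1}(v)/2$. The quantity $\operatorname{clip}(2z/\gamma_{i-1}(v)-1)$, available after layer $l$, is therefore $1$ in the first case and $0$ in the second.

Let $S$ be the sum of these quantities over all $T$ thresholds, and output $(S+\frac12)/(T+1)$. At most one threshold falls under neither case. If there is none, the error is at most $1/(2T+2)$. If there is one, both $x^*$ and the output lie near it, at distances at most $\delta$ and $1/(2T+2)$ respectively. Clamping the stored $\gamma_l$, $l\ge0$, from below at $1$ makes all maps continuous everywhere. □

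The network uses only ReLU units, products and quotients, and its state has $O(L)$ entries.

**Removing the feedback.** A receiver could report what it has learned and ask its neighbors for more detail, as in binary search. The next construction makes such feedback useless. Fix $J\ge1$ and put $t_j=j/J$.

**Proposition 3.** *Suppose a sum-GNN has error less than $1/(2J)$, measured only at roots of finite trees with root feature $0$. Fix an integer $m\ge0$. For every sequence of positive integer labels $(n_p)_{p\in\mathbb Z}$, there are nonempty compact sets $F_{i,j}\subset\mathbb R^D$, with $i\in\mathbb Z$ and $1\le j\le J$, such that:*

*(a) $P_lF_{i,j}$ is a function of the labels $n_{i+s}$ with $|s|\le(2\kappa_l-1)m$, and this function is the same for every $i$. It is constant when $l\le2$.*

*(b) If $|i-p|\le m$, then $F_{i,j}\not\subset n_pH_{p,j}$. Here $H_{p,j}$ is the symmetric convex hull of $\{0\}$ and all $F_{i',j'}$ with $|i'-p|\le m$ and $j'<j$.*

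*Proof. Types.* Our trees have two kinds of nodes. A *sender* has a type $\sigma=(i,j)$ and a feature in $[0,t_j]$. A *receiver* has feature $0$ and a type $\rho=(p,i,j)$ with $|i-p|\le m$.

The type $\rho$ *lists* its *leader* $(i,j)$, together with all $(i',j')$ such that $|i'-p|\le m$ and $j'<j$. A *bundle* for $\rho$ consists of one sender of each listed type. A receiver of type $\rho$ will be adjacent to

$$M_p=20\cdot4^DD^2n_p$$

bundles. A sender will be adjacent to exactly one receiver of each type that lists the sender's type.

*Inboxes.* We prescribe an inbox $y_\sigma$ for each sender type and $z_\rho$ for each receiver type. The possible total outboxes of a bundle form the set

$$A_\rho=\sum_{(i',j')\text{ listed by }\rho}\Phi\big([0,t_{j'}],y_{(i',j')}\big).$$

Let $A_\rho^-$ be the subset obtained when the leader has feature $0$. Both sets are compact and path-connected. Write $K_\rho$ and $K_\rho^-$ for their convex hulls, put $w_p=2^{-D-2}/n_p$, and require

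$$y_\sigma=\sum_{\rho\text{ lists }\sigma}\Phi(0,z_\rho),\qquad z_\rho=M_p\,c(K_\rho^-,K_\rho,w_p). \tag{4}$$

By causality and (C3), the first $l$ blocks of each right-hand side depend only on the first $l-1$ blocks of the unknowns. So (4) has a unique solution, built block by block. Define

$$F_{i,j}=\{\Phi(x,y_{(i,j)})-\Phi(0,y_{(i,j)}):x\in[0,t_j]\}.$$

*Locality.* The system (4) commutes with translation of the positions, and $P_lF_{i,j}$ is determined by $P_{l-1}y_{(i,j)}$. For $l\le2$, the latter involves no labels, because a receiver's first message is constant. For $l\ge3$, it is determined by the vectors $P_{l-2}z_\rho$ with $|p-i|\le m$. These are determined by the labels $n_p$ with $|p-i|\le m$ and the vectors $P_{l-3}y_{(i',j')}$ with $|i'-i|\le2m$. Induction in steps of two gives (a).

*Trees.* Take any $M_p$ bundles for $\rho$ whose outboxes, computed from the prescribed inboxes, add up to $z_\rho$. We claim that some finite tree has a root with feature $0$, these bundles as neighbors, and true inbox $z_\rho$.

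Grow the tree outward from a root of type $\rho$. Give each sender one child of every receiver type that lists it, except its parent's type. A new receiver, of type $\rho'$ and position $p'$, places its parent in a bundle, completed by children with feature $0$. By (C1) and Proposition 1, we can give it $M_{p'}-1$ further bundles of children so that the total outbox of its neighbors is $z_{\rho'}$.

On the resulting locally finite tree, the prescribed inboxes satisfy (2), so they are the true inboxes. Deleting the nodes of depth greater than $L$ leaves the root's inbox unchanged. This proves the claim.

*Separation.* Suppose $F_{i,j}\subset n_pH_{p,j}$. Put $\rho=(p,i,j)$, $c=\operatorname{mid}K_\rho^-$ and $B=K_\rho^--K_\rho^-$. Since $H_{p,j}\subset B$ and $A_\rho=A_\rho^-+F_{i,j}$, we have

$$c+2^{-D}B\ \subset\ K_\rho\ \subset\ c+2n_pB.$$

Also $w_p/(1-w_p)\le2^{-D}/(2n_p)$. Hence $c-\frac{w_p}{1-w_p}(a-c)\in K_\rho$ for every $a\in K_\rho$, which says that $c$ is $w_p$-deep in $K_\rho$. By (C2), $z_\rho=M_pc$.

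Now apply Proposition 1 twice. Applied to $A_\rho^-$, it gives bundles with total $z_\rho$ in which every feature is at most $t_{j-1}$. Applied to $A_\rho$, it gives bundles with the same total in which one leader has feature $t_j$. The roots of the two resulting trees have the same feature and inbox, hence the same output. Their neighborhood maxima differ by at least $1/J$, a contradiction. This proves (b). □

**Counting scales.** Property (b) forces each level to add a new direction or a new order of magnitude. Property (a) limits the supply of magnitudes.

**Proposition 4.** *Suppose that, for every sufficiently large $m$, there are sets satisfying (a) and (b) for all label sequences. Then $J\le d\lceil L^2/2\rceil$.*

*Proof.* Fix a large $m>D^2$, and put $m'=m-D^2$ and $q=(L+2)m$. We use (b) only for $p=q$, so only the labels $n_1,\dots,n_{2q}$ matter.

*Step 1: orders of growth.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. A property holds *eventually* if it holds for $\mathcal U$-almost all $n_1$, then for $\mathcal U$-almost all $n_2$, and so on through $n_{2q}$. This defines an ultrafilter on tuples of labels, along which we take limits. Informally, $n_1\ll n_2\ll\cdots$.

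For a real function $f$ of the labels, let

$$f_k(n_1,\dots,n_k)=\lim_{n_{k+1}\to\mathcal U}\cdots\lim_{n_{2q}\to\mathcal U}f\ \in[-\infty,\infty].$$

Let $k$ be least such that $f_k$ is eventually finite; all later $f_{k'}$ are then eventually finite too. If $k=0$, put $\operatorname{ord}f=0$. Otherwise $f_{k-1}$ is eventually $+\infty$ or eventually $-\infty$, and we put $\operatorname{ord}f=k$ or $-k$ accordingly. For example, $\operatorname{ord}(\pm\frac12\ln n_q)=\pm q$. We have

$$\operatorname{ord}f>\operatorname{ord}g\quad\Longrightarrow\quad f-g\to+\infty. \tag{5}$$

To see this, take $k=\max(|\operatorname{ord}f|,|\operatorname{ord}g|)$. The pair $(f_{k-1},g_{k-1})$ is eventually $(+\infty,\text{finite})$, $(+\infty,-\infty)$ or $(\text{finite},-\infty)$.

Call $f$ *central* if it depends only on labels with indices in $[q-Lm,q+Lm]$. For $|s|\le m$, let $f^{[s]}$ be the same function evaluated on the labels shifted by $s$. A central function has order $0$, or an order of absolute value at least $2m$. Shifting adds $s$ to a positive order and subtracts $s$ from a negative order. If the order is $0$, shifting preserves the finite limit.

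*Step 2: terms.* Every central vector-valued function $v$ eventually has an expansion

$$v=\sum_k\lambda_ke_k,\qquad\lambda_k>0,\qquad\lambda_k/\lambda_{k+1}\to\infty,$$

with at most $D$ *fixed* orthonormal vectors $e_k$ and central coefficients $\lambda_k$. If $v$ is not eventually zero, take $e_1=\lim v/|v|$ and $\lambda_1=\langle v,e_1\rangle$, and repeat with $v-\lambda_1e_1$.

Choose a spanner of $F_{q,j}$ as a function of that set, pad it with zeros to $D$ vectors, and expand each vector. Call the resulting pairs $(\lambda,e)$ the *terms of level $j$*. The *order* of a term is $\operatorname{ord}\ln\lambda$. By (a), eventually

$$F_{q+s,j}\subset\sum_{(\lambda,e)\text{ of level }j}[-1,1]\,\lambda^{[s]}e\qquad(|s|\le m). \tag{6}$$

For a term $(\lambda,e)$ of order $o$, define

$$\mu=\begin{cases}\lambda^{[m']}&o>0,\\ \lambda&o=0,\\ \lambda^{[-m']}&o<0.\end{cases}$$

Then $\operatorname{ord}\ln\mu$ equals $o+m'$ if $o\ne0$, and equals $0$ otherwise. We claim that eventually

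$$\mu e\in4H_{q,j}\quad\text{for every term of level less than }j. \tag{7}$$

Let $v=\sum_k\lambda_ke_k$ be the spanner vector containing this term. For $k<k'$, the function $\ln(\lambda_k/\lambda_{k'})$ has positive order. By (5), its consecutive shifts eventually increase by more than $2\ln(2D)$.

Fix labels for which these inequalities hold, and take any linear functional $\ell$ with $|\ell|\le1$ on $H_{q,j}$. For $|s|\le m$,

$$\Big|\sum_k\lambda_k^{[s]}\ell(e_k)\Big|=|\ell(v^{[s]})|\le1.$$

Any two nonzero summands have absolute values within a factor $2D$ of each other for at most one $s$. So, for all but fewer than $D^2$ shifts, the largest summand exceeds every other by that factor, or all vanish. At such a shift every summand has absolute value at most $2$.

Both $[m',m]$ and $[-m,-m']$ contain such a shift. By (5), $\lambda^{[s]}$ is eventually increasing in $s$ if $o>0$ and decreasing if $o<0$. If $o=0$, it is eventually constant in $s$ up to a factor $2$. Hence $|\ell(\mu e)|\le4$. None of the conditions imposed on the labels involves $\ell$, so convex separation proves (7).

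*Step 3: each level has a cost.* For $r\in\mathbb Z\cup\{-\infty\}$, let $V_j(r)$ be the span of the directions of all terms of level at most $j$ and order at least $r$. Set $V_0(r)=0$. Call level $j$ *old* if $V_j(-\infty)=V_{j-1}(-\infty)$. At least $J-D$ levels are old. For an old level, put

$$G_j=\{r\in\mathbb Z:V_j(r)\ne V_{j-1}(r)\}.$$

Let $a_j$ count the elements of $G_j$ greater than $q-m$, and let $b_j$ count those that are at most $-q+m$. We show that

$$a_j+b_j\ge2m'-1. \tag{8}$$

Consider a term $(\lambda,e)$ of level $j$ and order $o$. Let $o^-$ be the largest $r$ with $e\in V_{j-1}(r)$. Every integer in $(o^-,o]$ belongs to $G_j$. Moreover, $e$ is a fixed linear combination of the directions of earlier terms $(\lambda',e')$ of orders $o'\ge o^-$. Write $\mu'$ for the coefficient attached to such a term in (7).

Fix $s$ with $|s|\le m'$. If $n_q\mu'/\lambda^{[s]}\to\infty$ for all these pairs of terms, then (6) and (7) give $F_{q+s,j}\subset n_qH_{q,j}$ eventually, contradicting (b). Choose a pair for which this limit fails, and put

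$$\alpha=\operatorname{ord}\ln\lambda^{[s]},\qquad\beta=\operatorname{ord}\ln\mu'.$$

By (5), $\beta\le\alpha$. In addition, $\alpha\ge q$ or $\beta\le-q$, since otherwise both $\sqrt{n_q}/\lambda^{[s]}$ and $\sqrt{n_q}\,\mu'$ would tend to infinity.

- Suppose $\alpha\ge q$. Then $o=\alpha-s$. Also $o^-\le o'\le\alpha-m'$, because either $o'=\beta-m'$ or $o'=0$. So $G_j$ contains the integers in $(\alpha-m',\alpha-s]$, and $a_j\ge m'-s$.
- Suppose $\beta\le-q$. Then $o^-\le o'=\beta-m'$. Also $o\ge\beta+s$, because either $o=\alpha+s$ or $o\ge0$. So $G_j$ contains the integers in $(\beta-m',\beta+s]$, and $b_j\ge m'+s$.

If $a_j\ge2m'$, then (8) holds. Otherwise take $s=m'-a_j-1$. The first case is then impossible, and the second gives (8).

*Step 4: the available budget.* Put $R_l=q+(2\kappa_l-1)m$. Let $\ell$ be a fixed functional that reads only the first $l$ blocks, and suppose $\ell(e)\ne0$ for some term of level $j$.

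By (6) and the expansions of the spanner vectors, $\max_{F_{q,j}}|\ell|$ is eventually within constant factors of the largest coefficient $\lambda$ among such terms. By (a), this maximum depends only on labels with index at most $R_l$. It follows from (5) that the greatest order of such a term lies in $[-R_l,R_l]$. As this holds for every $\ell$ and every level,

$$P_lV_j(r)=0\quad(r>R_l),\qquad P_lV_j(r)=P_lV_j(-\infty)\quad(r\le-R_l).$$

Thus, if $r\notin(-R_l,R_l]$, the space $P_lV_j(r)$ does not change at an old level. Any growth of $V_j(r)$ at that level must enlarge $V_j(r)\cap\ker P_l$, whose dimension is at most $(L-l)d$. Since $R_l$ is nondecreasing in $l$, each integer $r$ belongs to $G_j$ for at most

$$d\cdot\#\{l:-R_l<r\le R_l\}$$

old levels $j$.

Exactly $4\kappa_lm$ integers in $(-R_l,R_l]$ are greater than $q-m$ or at most $-q+m$. Summing (8) over the old levels therefore gives

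$$(J-D)(2m-2D^2-1)\le4dm\sum_{l=1}^L\kappa_l.$$

Letting $m\to\infty$, we obtain $J\le D+2d\sum_l\kappa_l=d\lceil L^2/2\rceil$. □

*Proof of Theorem 1.* Proposition 2 gives the upper bound. With $J=d\lceil L^2/2\rceil+1$, Propositions 3 and 4 rule out an error below $1/(2J)$. They use only trees whose root has feature $0$, so including the root in the maximum changes nothing.

The bounds give $\Theta(1/(dL^2))$ when $d\ge2$. For $d=1$, two layers can simulate one layer with two channels, so $E(L,1)\le E(\lfloor L/2\rfloor,2)$ for $L\ge2$. □

The lower bound uses only causality and the continuity of $\Phi(x,z)$ in $x$ for fixed $z$. It therefore also covers mean aggregation and the softmax and power-mean aggregations of [5], with $d$ doubled, since each is a function of two sums.

**Encoding and decoding alone.** The same trees show that the quadratic gain is lost if the layers between encoder and decoder are piecewise linear. Tracking polynomials in the degree follows [9].

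**Proposition 5.** *If every $\mathrm{MSG}_l$ and $\mathrm{UPD}_l$ is a ReLU network, with ENC continuous and DEC arbitrary, the infimum of the error is $1/(2dL+2)$.*

*Proof.* For the upper bound, give each channel of each layer one threshold $\theta$. Send $\operatorname{clip}((x_u-\theta)/\delta)$, clip the sum, and decode as in Proposition 2.

For the lower bound, use the construction of Proposition 3 with $m=0$ and all labels equal to $n$. Consider functions that, for all large $n$, equal a polynomial in $n$ plus a fixed continuous function of $x\in[0,1]$. This class is closed under affine maps and ReLU.

Induction on the blocks of (4) now shows that all prescribed inboxes are polynomials in $n$ for large $n$. Indeed, at each stage the projected sets $K_\rho^-$ and $K_\rho$ are fixed sets translated by the same polynomial. The point $c(K_\rho^-,K_\rho,w)$ commutes with translation, and for fixed sets it is constant for all sufficiently small $w$.

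The sets $F_{0,j}$ are therefore independent of large $n$. Since (b) holds for all large $n$, the compact set $F_{0,j}$ is not contained in the span of the earlier ones. Hence $J\le D$. □

**Unbounded values and shortest paths.** Theorem 1 transfers to two further forms of the problem.

**Corollary 1.** *(i) No sum-GNN approximates (1) on all graphs with bounded additive error for real features in $[0,\infty)$, or within a constant factor for real features in $[1,\infty)$.*

*(ii) Let nodes carry a source flag, let edges have weights in $[0,1]$, and let messages also depend continuously on the edge weight. Consider the task of computing, wherever it is finite, the least weight of a path with at most two edges to any source. Every such network with $L$ layers and $d$ channels has worst-case error at least $1/(2d\lceil L^2/2\rceil+2)$.*

*Proof.* (i) Feed the network $Rx$, or $e^{Rx}$, and invert this map on the output. The resulting error on $[0,1]$ is $O(1/R)$ for every $R>0$, contradicting Theorem 1.

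(ii) Given a graph with features, assign weight $0$ to its edges. Attach to each node $v$ a private source by an edge of weight $x_v$. The required value at $v$ is then the minimum feature in $N(v)\cup\{v\}$. A node and its private source can be simulated together by one node of a sum-GNN with the same $L$ and $d$, so Theorem 1 applies. □

## 4 Conclusion

When the degrees are bounded, Maslov quantization lets sum aggregation approximate min with one channel. Without such a bound, nodes must agree on their scales through local messages. For continuous networks with sender-only messages, this gives optimal error $\Theta(1/(dL^2))$, and the construction of Proposition 2 is optimal up to one channel.

The lower bound concerns expressivity over real features, and the sizes of its counterexample trees depend on the network. It does not cover node identifiers, global readouts or receiver-dependent messages. Corollary 1(ii) uses many sources, since a single source could choose $\hbar$ and broadcast it. The optimal joint cost of many consecutive iterations, which can share their scales, remains open.

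## References

[1] D. Bacciu, F. Landolfi, and D. Numeroso. "A Tropical View of Graph Neural Networks". *ESANN*. 2023.

[2] T. Banakh, E. Jabłońska, and W. Jabłoński. "The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$". *Topological Methods in Nonlinear Analysis* 54 (2019).

[3] G. Corso, L. Cavalleri, D. Beaini, P. Liò, and P. Veličković. "Principal Neighbourhood Aggregation for Graph Nets". *NeurIPS*. 2020.

[4] M. Grohe and E. Rosenbluth. "Are Targeted Messages More Effective?" *LICS*. 2024.

[5] G. Li, C. Xiong, A. Thabet, and B. Ghanem. "DeeperGCN: All You Need to Train Deeper GCNs". arXiv:2006.07739 (2020).

[6] G. L. Litvinov and V. P. Maslov. "The correspondence principle for idempotent calculus and some computer applications". *Idempotency*. 1998.

[7] M. Naor and L. Stockmeyer. "What Can Be Computed Locally?" *SIAM Journal on Computing* 24.6 (1995).

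[8] R. R. Nerem, S. Chen, S. Dasgupta, and Y. Wang. "Graph neural networks extrapolate out-of-distribution for shortest paths". arXiv:2503.19173 (2025).

[9] E. Rosenbluth, J. Tönshoff, and M. Grohe. "Some Might Say All You Need Is Sum". *IJCAI*. 2023.

[10] R. M. Starr. "Quasi-equilibria in markets with non-convex preferences". *Econometrica* 37.1 (1969).

[11] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. "Universal Approximation of Functions on Sets". *Journal of Machine Learning Research* 23 (2022).

[12] S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. "Which Algorithms Can Graph Neural Networks Learn?" arXiv:2602.13106 (2026).

[13] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. "How Powerful are Graph Neural Networks?" *ICLR*. 2019.

[14] K. Xu, J. Li, M. Zhang, S. S. Du, K. Kawarabayashi, and S. Jegelka. "What Can Neural Networks Reason About?" *ICLR*. 2020.
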